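\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Error-Free Matching of Correlated Random Graphs:\\ the Sharp Threshold and the Optimal Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many vertices of two sparse correlated random graphs can be matched when few mistakes, or none, are allowed. The answer is governed by a combinatorial quantity that we call the \emph{evidence} of a vertex. For general inhomogeneous graphs, one estimator finds the partner of every vertex of evidence at least $t$ while reporting fewer than $n^{2-t}$ false pairs. For Erd\H{o}s--R\'enyi graphs and stochastic block models of polynomial density, we prove a matching converse for every $t\in(0,2]$. This gives the optimal error-free fraction for all but countably many density exponents. It also shows that error-free matching of a positive fraction is possible down to the threshold for partial recovery, which answers a question of R\'acz and Sridhar. For arbitrary edge probabilities of order at most $1/n$, the vertices that can be matched without error are, up to $o(n)$, those of degree at least three in the $2$-core of the intersection graph.
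\end{abstract}

\section{Introduction}

For correlated Erd\H{o}s--R\'enyi graphs~\cite{PG}, the thresholds for exact and partial recovery of the hidden vertex correspondence are known~\cite{CK,WXY,DD}. When only part of the correspondence can be recovered, it matters how far that part can be trusted. The $k$-core estimator~\cite{CKMP} makes no mistakes at all with high probability, and this property is used in community recovery~\cite{GRS} and in matching several graphs~\cite{AH}.

R\'acz and Sridhar~\cite{RS} established this property for inhomogeneous random graphs. They noted that the dense subgraph estimator of Ding and Du~\cite{DD} reaches the threshold for partial recovery but makes mistakes, and asked whether the error-free guarantee can be carried over to it. They also asked for converse bounds adapted to the model. Behind both questions is the problem of determining which vertices can be matched without error.

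\subsection{Contributions}

We study this problem for every polynomial error budget. An estimator outputs a list of candidate pairs, of which fewer than $n^{2-t}$ may be false. Thus $t=2$ is error-free matching, $t=1$ corresponds to ordinary partial recovery, and $t<1$ allows $n^{1-t}$ guesses per vertex.

We define the \emph{evidence} of a vertex by an allocation problem on the intersection graph. Theorem~\ref{thm:ach} shows that all vertices of evidence at least $t$ can be recovered within the budget, assuming only an upper bound on the edge probabilities. Theorem~\ref{thm:conv} shows that in block models essentially no other vertices can be. Together they determine the optimal fraction as a function of $t$ (Corollary~\ref{cor:frac}).

They also give a strong dichotomy (Corollary~\ref{cor:thr}). Above the threshold of Ding and Du, a positive fraction of the vertices can be matched with no errors. Below it, even $n^{1-\epsilon}$ guesses per vertex find only $o(n)$ true pairs.

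Finally, Theorem~\ref{thm:ker} solves the error-free problem for \emph{every} inhomogeneous model with edge probabilities $O(1/n)$ and a fixed subsampling probability in $(0,1)$. This gives closed formulas for block models, Chung--Lu graphs and noisy geometric graphs. In this regime the partial recovery theorem of~\cite{RS} is a lower bound that requires expected intersection degrees of at least $154$.

\subsection{Related work}

The closest results count correct matches and do not control errors below the scale $o(n)$. Ding and Du~\cite{DD} located the threshold for partial recovery. Du~\cite{Du} expressed the optimal overlap through the balanced loads of Hajek~\cite{Haj} and Anantharam and Salez~\cite{AS}, for all but countably many density exponents. His theorem is the case $t=1$ of our results for Erd\H{o}s--R\'enyi graphs. Vassaux~\cite{Vas} extended the positive part to inhomogeneous graphs, allowing $o(n)$ errors, and proved a converse for small tree components.

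Error-free guarantees are known for the $k$-core estimator~\cite{CKMP,GRS,RS}. For diverging degrees they are also known for efficient algorithms~\cite{MWXY,CWY}. Cheng, Wang and Ying~\cite{CWY} require five correlated branches at a vertex, strengthening the three-branch test of~\cite{GLM}. We know of no earlier converse that separates error-free recovery from partial recovery.

Our proofs borrow several ideas. Orbit decompositions and truncated first moments come from~\cite{CK,WXY,DD}. Lemma~\ref{lem:cluster} is a version, valid at all sizes, of a bound that~\cite[Lemma~2]{Vas} gives for sets of linear size. Lemma~\ref{lem:free} proves a formula that appears as a heuristic in~\cite{Du}, by a count related to~\cite{DDdet}. Adding vertices to compare free energies is the cavity method~\cite{ASS}, and revealing a few labels is a standard perturbation~\cite{Mon}. Relabelling small trees to prove a converse goes back to~\cite{GML}.

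\subsection{Outline}

Section~\ref{sec:model} describes the models and Section~\ref{sec:res} states the results. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses what remains open. Two lemmas and the corollaries are proved in the appendices.

\subsection{Notation}

For vertex sets $T\subseteq W$ of a graph, $e(T;W)$ is the number of edges inside $W$ that meet $T$, and $e(W)=e(W;W)$. The ball of radius $R$ around $v$ is $\B_R(v)$. We write $[x]_0^a=\min\{\max\{x,0\},a\}$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

\section{Correlated inhomogeneous random graphs}\label{sec:model}

We use the model of~\cite{RS}.

\begin{definition}
A parent graph on $[n]$ contains each pair $ij$ independently with probability $p_{ij}$. Each of $G_1$ and $G_2'$ keeps each parent edge independently with probability $s$. We observe $G_1$ and $G_2=\pi_*(G_2')$, where $\pi_*$ is a uniform permutation. We write $H_*=G_1\cap G_2'$, $U=G_1\cup G_2'$ and $p_{\max}=\max p_{ij}$.
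\end{definition}

\begin{example}\label{ex:sbm}
Fix a symmetric nonnegative $m\times m$ matrix $\kappa$. Partition $[n]$ into communities $V_1,\dots,V_m$ with $|V_c|/n\to\rho_c>0$. The \emph{block model with exponent $\alpha\in(0,1]$} has
\[
p_{ij}s^2=\kappa_{cc'}/n\quad(i\in V_c,\ j\in V_{c'}),\qquad ns^2=n^{\alpha+o(1)}.
\]
The nonzero $p_{ij}$ are then $n^{-\alpha+o(1)}$, and $H_*$ has bounded average degree. The case $m=1$ is the setting of~\cite{DD,Du}.
\end{example}

\begin{example}
In the Chung--Lu model, $p_{ij}=w_iw_j/\sum_kw_k$ for given weights $w_i$. In the noisy geometric model, $p_{ij}=p\one\{\|x_i-x_j\|\le r\}$ for given points $x_i$ on a sphere.
\end{example}

An \emph{estimator} maps $(G_1,G_2)$, possibly at random, to a list $\cL\subseteq[n]^2$. The pair $(i,j)$ is \emph{true} if $j=\pi_*(i)$ and \emph{false} otherwise. Let $\err(\cL)$ be the number of false pairs in $\cL$, and let
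\[
\hit(\cL)=\{v:(v,\pi_*(v))\in\cL\}.
\]
For $t\in(0,2]$, the \emph{optimal fraction} $\phi(t)$ is the supremum of all $x$ for which some estimator has $|\hit(\cL)|\ge xn$ and $\err(\cL)<n^{2-t}$ w.h.p. In particular, $\phi(2)$ is the optimal error-free fraction. In all converse results the estimator may know $s$ and every $p_{ij}$.

\section{Results: graph matching via evidence}\label{sec:res}

\subsection{Correctness of the evidence estimator}

A \emph{matching} $(M,\mu)$ is an injection $\mu:M\to[n]$ with $M\subseteq[n]$. Its intersection graph $G_1\wedge_\mu G_2$ has vertex set $M$, and contains $ij$ when $ij\in G_1$ and $\mu(i)\mu(j)\in G_2$.

\begin{definition}[Evidence]
Let $H$ be a finite graph and $a>0$. In an \emph{$a$-allocation} on a vertex set $W$, each edge inside $W$ gives its two endpoints nonnegative amounts with sum at most $a$. An \emph{$a$-witness} for $v$ is a set $W\ni v$ with an $a$-allocation in which every vertex of $W\setminus\{v\}$ receives at least $1$. The \emph{evidence} $\sigma_a(v;H)$ is the largest amount that $v$ receives in an $a$-witness.
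\end{definition}

The intuition is that a common edge multiplies the likelihood by about $n^\alpha$, while naming the partner of a vertex costs a factor $n$. The evidence is the exponent left for $v$ after all the vertices it relies on have been paid for. We write
\[
S_{a,t}=\{v:\sigma_a(v;H_*)\ge t\}.
\]

\begin{definition}[Evidence estimator]
The list $\widehat\cL_{a,t}$ consists of all pairs $(i,\mu(i))$ such that $(M,\mu)$ is a matching, $i\in M$, and $\sigma_a(i;G_1\wedge_\mu G_2)\ge t$.
\end{definition}

\begin{theorem}\label{thm:ach}
Suppose that $np_{\max}^2s^2\le n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$, and let $0<a<\alpha$. There is $\eta>0$ such that w.h.p., simultaneously for all $t>0$,
\[
\hit(\widehat\cL_{a,t})\supseteq S_{a,t}\quad\text{and}\quad\err(\widehat\cL_{a,t})\le n^{2-t-\eta}.
\]
In particular, $\widehat\cL_{a,2}$ has no false pair w.h.p.
\end{theorem}

The block model with exponent $\alpha$ satisfies the hypothesis. For $t\ge1$, deleting the pairs that share a coordinate with another pair turns the list into a matching and loses $o(n)$ true pairs.

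\begin{remark}
The theorem covers all matchings at once, and evidence can be computed in polynomial time (Lemma~\ref{lem:formula}). So the output of \emph{any} algorithm, including the dense subgraph estimator, can be made error-free efficiently: keep the vertices of evidence at least $2$ in its intersection graph.

Splitting each edge equally shows that if $ak\ge4$, then every vertex of a graph of minimum degree $k$ has evidence at least $2$. Hence the $k$-core estimator is error-free for $k>4/\alpha$, and its output is contained in $\widehat\cL_{a,2}$ for $a$ close to $\alpha$. In our notation,~\cite{RS} requires $k>12/\alpha$.
\end{remark}

\subsection{The optimal trade-off}

Our main converse has the same form as Theorem~\ref{thm:ach}, with $a$ on the other side of $\alpha$.

\begin{theorem}\label{thm:conv}
Consider the block model with exponent $\alpha\in(0,1)$. Let $a>\alpha$ and $t\in(0,2]$. Every estimator $\cL$ satisfies
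\[
\E\big[\,|\hit(\cL)\setminus S_{a,t}|\;\one\{\err(\cL)\le n^{2-t}\}\big]=o(n).
\]
\end{theorem}

The size of $S_{a,t}$ can be computed on the local limit $\cT$ of $H_*$. This is the branching process whose root has type $c$ with probability $\rho_c$, and in which a vertex of type $c$ has $\Poi(\kappa_{cc'}\rho_{c'})$ children of type $c'$. Define approximate loads by $\ell_0=\deg/2$ and
\begin{equation}\label{eq:fw}
\ell_{k+1}=\ell_k+\tfrac{2}{k+2}(y_k-\ell_k),
\end{equation}
where $y_k(u)$ counts the neighbors $w$ of $u$ with $\ell_k(w)>\ell_k(u)$, and ties count one half. Set $x_u=a\one\{a\ell_k(u)\ge1\}$ at depth $R$, and at smaller depths set
\begin{equation}\label{eq:rec}
x_u=\Big[a-1+\sum_{w\text{ child of }u}x_w\Big]_0^a .
\end{equation}
This is a rescaling of the recursion in~\cite{AS}. Let $f_{R,k}$ be the sum of $x_u$ over the children of the root.

Lemma~\ref{lem:limit} shows that for all $a\in(0,1)$ outside a countable set depending only on $\cT$, the law of $f_{R,k}$ approaches a law $\nu_a$ as $k\to\infty$ and then $R\to\infty$. It also shows that $\nu_a$ is the limiting law of the evidence. We call these values of $a$ \emph{regular}.

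\begin{corollary}\label{cor:frac}
In the block model with exponent $\alpha\in(0,1)$,
\[
\phi(t)=\nu_\alpha([t,\infty))
\]
whenever $\alpha$ is regular and $\nu_\alpha(\{t\})=0$. For each $t\in(0,2]$, these conditions exclude only countably many $\alpha$.
\end{corollary}

Let $\varrho$ be the right endpoint of the support of the limiting balanced load distribution of $H_*$ (see Section~\ref{sec:prop}). For Erd\H{o}s--R\'enyi graphs, $\varrho$ is the limit of $\max_We(W)/|W|$~\cite{AS}, and $\alpha\varrho=1$ is the threshold of~\cite{DD}. The next result has no exceptional exponents.

\begin{corollary}\label{cor:thr}
Consider the block model with exponent $\alpha\in(0,1)$. If $\alpha\varrho>1$, then $\phi(2)>0$. If $\alpha\varrho<1$, then $\phi(t)=0$ for every $t\in(0,2]$.
\end{corollary}

\subsection{Graphs of bounded average degree}

Let $\ker(H)$ be the set of vertices that have degree at least three in the $2$-core of $H$.

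\begin{theorem}\label{thm:ker}
Suppose that $p_{\max}=O(1/n)$ and that $s\in(0,1)$ is fixed.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is $a<1$ such that w.h.p.\ $\err(\widehat\cL_{a,2})=0$ and $|\ker(H_*)\setminus\hit(\widehat\cL_{a,2})|\le\epsilon n$.
\item[(ii)] Every estimator with $\err(\cL)=0$ w.h.p.\ satisfies $\E|\hit(\cL)\setminus\ker(H_*)|=o(n)$.
\end{enumerate}
\end{theorem}

No lower bound or structure is assumed for the $p_{ij}$.

\begin{corollary}\label{cor:models}
Fix $s\in(0,1)$ and put $q(x)=\p(\Poi(x)\ge3)$. In each case below, take the largest solution of the stated equation.
\begin{enumerate}
\item[(a)] In the block model, $\phi(2)=\sum_c\rho_cq(x_c)$, where $x_c=\sum_{c'}\kappa_{cc'}\rho_{c'}(1-e^{-x_{c'}})$.
\item[(b)] Consider the Chung--Lu model with bounded weights whose empirical law converges to that of $W$, with $\E W>0$. Then $\phi(2)=\E q(xW)$, where $x=s^2\E[W(1-e^{-xW})]/\E W$.
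\item[(c)] Consider the noisy geometric model with independent uniform points, fixed dimension and fixed $r>0$, and suppose that the mean degree of $H_*$ tends to $\lambda<\infty$. Then $\phi(2)=q(x)$, where $x=\lambda(1-e^{-x})$.
\end{enumerate}
\end{corollary}

\section{Proofs: what can and cannot be matched}\label{sec:proofs}

We use the following consequence of Freedman's inequality~\cite{Fre} for the edge exposure martingale.
\begin{itemize}
\item[($*$)] Let a graph on $[n]$ have independent edges of probability $O(1/n)$. A function of it that changes by $O(1)$ when one edge is flipped is within $\delta n$ of its mean with probability $1-e^{-\Omega(n)}$, for each fixed $\delta>0$.
\end{itemize}

\subsection{Properties of the evidence}\label{sec:prop}

Given a set $X$ of \emph{seeds}, define $\sigma_a(v;H,X)$ as before, except that seeds need not receive anything. The evidence is nondecreasing in $H$ and in $X$, and is at most $a\deg v$. Scaling an allocation gives
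\begin{equation}\label{eq:scale}
\sigma_{a'}\ge(a'/a)\,\sigma_a\qquad(a'\ge a).
\end{equation}
By max-flow min-cut, an $a$-allocation on $W$ can meet demands $b_u\ge0$ if and only if
\begin{equation}\label{eq:hall}
\sum_{u\in T}b_u\le a\,e(T;W)\quad\text{for all }T\subseteq W.
\end{equation}
Put $\Phi_a(H,X)=\max_S\{a\,e(S)-|S\setminus X|\}$. Computing it is a minimum cut problem.

\begin{lemma}\label{lem:formula}
For $v\notin X$,
\[
\sigma_a(v;H,X)=\Phi_a(H,X\cup\{v\})-\Phi_a(H-v,X).
\]
\end{lemma}

\begin{proof}
Let $t$ be the right side, and let $F(S)=a\,e(S)-|S\setminus(X\cup\{v\})|$. Take a maximizer $W\ni v$ of $F$. For $T\subseteq W$,
\begin{multline*}
a\,e(T;W)-|T\setminus(X\cup\{v\})|\\
=F(W)-F(W\setminus T)\ge t\one\{v\in T\}.
\end{multline*}
So $\sigma_a\ge t$ by~\eqref{eq:hall}. Conversely, let $W$ be an optimal witness and let $S\not\ni v$. The edges that pay the vertices of $W\setminus S$ are not inside $S$, so $F(S\cup W)\ge F(S)+\sigma_a$.
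\end{proof}

Let every edge split exactly one unit between its endpoints. The \emph{balanced load} $\ell$ is the vector of received amounts that has the smallest Euclidean norm~\cite{Haj}. Put $C_a=C_a(H)=\{v:a\ell(v)\ge1\}$.

\begin{lemma}\label{lem:load}
(a) Some $a$-allocation on $C_a$ gives each of its vertices at least $1$.

(b) If $T\ne\emptyset$ is disjoint from $C_a$, then $a\,e(T;T\cup C_a)<|T|$.

(c) Let $a<a'$, and let $W$ be an $a$-witness for $v$ whose seeds lie in $C_{a'}$. Then $W\setminus C_{a'}$ lies within distance $a'/(a'-a)$ of $v$.
\end{lemma}

\begin{proof}
By minimality, no edge gives anything to an endpoint whose load is strictly larger than that of its other endpoint. This proves (a) and (b), which are well known. For (c), let $T$ be a component of $W\setminus C_{a'}$. By (b),
\[
|T\setminus\{v\}|\le a\,e(T;W)<(a/a')|T|.
\]
Hence $v\in T$ and $|T|<a'/(a'-a)$.
\end{proof}

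Parts (a) and (b) give $S_{a,1}=C_a(H_*)$, which is the set studied in~\cite{Du}.

Call a sequence of random graphs with deterministic, diverging orders \emph{tame} if $\E|\B_R(o)|^2$ is bounded for each $R$, where $o$ is a uniform vertex. Graphs on $\Theta(n)$ vertices with independent edges of probability $O(1/n)$ are tame, by comparison with a branching process. They stay tame if a clique of fixed size is attached to each vertex of some set.

\begin{lemma}\label{lem:limit}
There is a nondecreasing function $\bar\sigma$ on $(0,1)$, depending only on $\cT$, whose continuity points we call regular. For each regular $a$ there is a law $\nu_a$ with the following properties.

Let $H_n$ be any tame sequence converging locally in probability to $\cT$. Then the empirical law of $\sigma_a(\cdot\,;H_n)$ converges in probability to $\nu_a$, and $\E\sigma_a(o;H_n)\to\bar\sigma(a)$. Moreover, in Wasserstein distance,
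\[
\lim_R\limsup_kW_1(\mathrm{Law}(f_{R,k}),\nu_a)=0.
\]
\end{lemma}

The proof is in Appendix~\ref{app:limit}.

\subsection{Achievability}

A \emph{pattern} is a triple $(D,\mu,F)$ of the following kind. The map $\mu:D\to[n]$ is injective and has no fixed point, and we extend it by the identity outside $D\cup\mu(D)$. Each element of $F$ is a pair $ij$ with $i\in D$ and either $j\in D$ (an \emph{inner} edge) or $j\notin D\cup\mu(D)$ (an \emph{outer} edge).

A pattern is \emph{present} in a graph $U$ if $F\cup\mu(F)\subseteq U$. It is a \emph{cluster} if $D$ is nonempty and connected by inner edges.

\begin{lemma}\label{lem:cluster}
Let $U$ be a graph on $[n]$ with independent edges of probability at most $n^{-(1+\alpha)/2+o(1)}$, and let $0<a<\alpha\le1$. There is $\eta>0$ such that w.h.p.
\[
\sum|D|\,n^{a|F|-|D|}\le n^{1-\eta},
\]
where the sum is over the present clusters with $F\neq\emptyset$.
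\end{lemma}

The proof is in Appendix~\ref{app:cluster}.

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
The inclusion follows by taking $\mu=\pi_*$. To bound the errors, relabel so that $\pi_*$ is the identity. The edges of $U$ have probability at most $2p_{\max}s$, so Lemma~\ref{lem:cluster} applies.

Let $(i,\mu(i))\in\widehat\cL_{a,t}$ be false, with witness $W$ in $G_1\wedge_\mu G_2$. Let $D$ be the component of $i$ among the wrongly matched vertices of $W$, and let $F$ be the set of edges inside $W$ that meet $D$. Correctly matched vertices lie outside $D\cup\mu(D)$, because $\mu$ is injective. So $(D,\mu|_D,F)$ is a present cluster.

Everything that $D$ receives comes from $F$, so $a|F|\ge|D|-1+t$. In particular $F\ne\emptyset$. This cluster contains $|D|$ false pairs and contributes at least $|D|n^{t-1}$ to the sum in Lemma~\ref{lem:cluster}. Hence $\err(\widehat\cL_{a,t})\le n^{1-t}n^{1-\eta}$.
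\end{proof}

\subsection{The converse for block models}

We show that the likelihood ratio for a typical true pair is about $n^{\sigma}$, where $\sigma$ is its evidence. Lemma~\ref{lem:cluster} bounds the exponent from below for most vertices. A free energy computation bounds its \emph{average} from above, so the lower bound is tight for most vertices. A change of measure then turns this into false pairs.

\emph{A less noisy model.} Fix a regular $\gamma\in(\alpha,\min\{a,1\})$. We can write $G_1=H\cup A$ and $G_2'=H\cup B$ with $H,A,B$ independent. For $p=p_{ij}$, the edge probabilities are
\[
h_{ij}=\frac{ps^2(1-p)}{1-2ps+ps^2},\qquad r_{ij}=\frac{ps(1-s)}{1-ps},
\]
for $H$ and for $A,B$ respectively. Indeed, $(1-h)(1-r)=1-ps$ and $(1-h)(1-r)^2=1-2ps+ps^2$.

Call $ij$ \emph{admissible} if $p_{ij}>0$. On admissible pairs, $nh_{ij}\to\kappa_{cc'}$ and $r_{ij}=n^{-(1+\alpha)/2+o(1)}$. Replace these $r_{ij}$ by the smaller value $r=n^{-(1+\gamma)/2}$, and take $\pi_*$ uniform among the permutations that preserve each community.

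An observer of this model can simulate the original one by adding independent edges to both graphs and relabelling $G_2$ uniformly. The resulting intersection graph contains $H$. It therefore suffices to prove Theorem~\ref{thm:conv} in the new model, with $H$ in place of $H_*$.

\emph{Likelihood ratios.} Let $\delta<\min_c\rho_c/4$. We reveal $\pi_*$ on a set $X$ of seeds with $|X|\le2\delta n$. For $v\notin X$, let $\Q_v$ be the law $\p$ conditioned on $v$ being isolated in $H$. Let $L_v=d\p/d\Q_v$ on the $\sigma$-field generated by $G_1$, $G_2$ and $\pi_*|_{X\cup\{v\}}$. The estimates below are uniform in $v$ and $X$.

In the next three lemmas we relabel $G_2$ so that $\pi_*$ fixes the revealed vertices. The data then consist of $\cD=(G_1-v,G_2-v)$ and the pair $Y$ of neighborhoods of $v$. The law $\p_\cD$ of $\cD$ is the same under $\p$ and $\Q_v$. Under $\Q_v$, the pair $Y$ is independent of everything else, with a law that we call $\Q_Y$.

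The first lemma allows any model of this form on $O(n)$ vertices, with additional block types consisting of seeds. We require only that each of the $m$ communities has $\Theta(n)$ non-seeds, with at most $n$ in total. Let $Z$ be the likelihood ratio of $(G_1,G_2)$ with respect to the model in which $H$ is empty.

\begin{lemma}\label{lem:free}
$\E\log_nZ=\E\,\Phi_\gamma(H,X)+o(n)$.
\end{lemma}

\begin{proof}
Let $\pi$ be uniform among the community-preserving permutations that fix the seeds. Then
\[
Z=\E_\pi\prod_{f}\big(1-h_f+h_fr^{-2}\one\{f\in G_1,\ \pi(f)\in G_2\}\big),
\]
where $f$ ranges over admissible pairs and $h_fr^{-2}=\Theta(n^\gamma)$. We may assume that $\pi_*$ is the identity. Since $N(N-1)\cdots(N-j+1)\ge(N/e)^j$, prescribing feasible values of $\pi$ at $j$ non-seeds has probability $n^{-j}e^{O(n)}$.

For the lower bound, keep only the $\pi$ that fix a maximizer of $\Phi_\gamma$ pointwise. This gives $\log Z\ge\Phi_\gamma\log n-O(n+|E(H)|)$.

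For the upper bound, average over $A$ and $B$ with $H$ fixed. For each $\pi$ the factors are independent. The mean of a factor is $1$ if neither $f$ nor $\pi(f)$ is in $H$. It is at most $1+h_f/r\le2$ if exactly one of them is, and $O(n^\gamma)$ if both are. Hence
\[
\E[Z\mid H]\le e^{O(|E(H)|)}\sum_{J\subseteq E(H)}n^{\gamma|J|}\,\p_\pi(\pi(J)\subseteq H).
\]
Let $c(J)$ be the number of components of $J$ without a seed, and let $\Delta$ be one plus the maximum degree of $H$. Exploring each component from a root shows that at most $n^{c(J)}\Delta^{O(n)}$ restrictions of $\pi$ to $V(J)$ map $J$ into $H$. So each summand is at most $(2\Delta)^{O(n)}$ times $n$ raised to the power
\[
\gamma|J|-|V(J)\setminus X|+c(J).
\]
A seedless tree component on $j$ vertices contributes $(\gamma-1)(j-1)\le0$ to this exponent. The exponent is therefore at most $\Phi_\gamma+\chi$, where $\chi$ is the largest number of vertex-disjoint cycles in $H$.

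The expected number of cycles of any fixed length is bounded, so $\E\chi=o(n)$. Also $\E\log\Delta=o(\log n)$, and there are $2^{|E(H)|}$ summands. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\epsilon>0$. For all sufficiently small $\delta$ and then all large $n$,
\[
\frac1n\sum_{v\notin X}\E\log_nL_v\le\bar\sigma(\gamma)+\epsilon .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil\delta n\rceil$. Extend the model on $[n]\setminus\{v\}$ by seeds $v_1=v,v_2,\dots,v_k$. Each is joined to $[n]\setminus\{v\}$ with the same probabilities as $v$, and there are no edges between them. Let $H^+$ and $X^+$ be the extended graph and seed set, and let $Y_j$ be the pair of neighborhoods of $v_j$. Let $Z^+$ and $Z^-$ be the likelihood ratios of Lemma~\ref{lem:free} with and without these $k$ vertices.

Given $\cD$, relative entropy with respect to a product measure is superadditive. With the chain rule, this gives
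\begin{align*}
k\,\E\log L_v&\le\KL\big(\p_{\cD,Y_1,\dots,Y_k}\,\big\|\,\p_\cD\otimes\Q_Y^{\otimes k}\big)\\
&=\E\log Z^+-\E\log Z^- .
\end{align*}
Adding the $v_j$ one at a time, Lemma~\ref{lem:formula} and monotonicity give
\[
\Phi_\gamma(H^+,X^+)-\Phi_\gamma(H-v,X)\le\sum_{j\le k}\sigma_\gamma(v_j;H^+,X^+).
\]
The $v_j$ are exchangeable, so Lemma~\ref{lem:free} yields
\[
\E\log_nL_v\le\E\,\sigma_\gamma(v;H^+,X^+)+o(1).
\]

Now build a graph $H^{++}$ from $H$. First add $k$ new seeds for each community, joined to $[n]$ with the block probabilities. Then attach to every seed a new clique of size $\lceil2/\gamma\rceil+1$ that contains it. Such a clique can pay all of its own vertices, so the last expectation is at most $\E\sigma_\gamma(v;H^{++})$, with no seeds.

Suppose the lemma fails. Then there are $\delta_j\to0$, $n_j\to\infty$ and seed sets along which the mean evidence in $H^{++}$ exceeds $\bar\sigma(\gamma)+\epsilon/2$. These graphs are tame. They are obtained from $H$ by adding $o(n_j)$ vertices and, in expectation, $o(n_j)$ edges, so they converge locally to $\cT$. This contradicts Lemma~\ref{lem:limit}.
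\end{proof}

\begin{lemma}\label{lem:lower}
For every $b<\gamma$, $\E\big(\sigma_b(v;H)-\log_nL_v\big)^+=o(1)$.
\end{lemma}

\begin{proof}
Fix $u>0$. Let $\mathcal A$ be the event that $\sigma_b(v;G_1\wedge_\mu G_2)\ge u$ for some matching with $\mu(v)=v$. It is determined by $(\cD,Y)$, and it holds whenever $\sigma_b(v;H)\ge u$. Let $\zeta=\Q_v(\mathcal A\mid\cD)$. We claim that $\zeta\le2n^{-u}$ w.h.p.

Conditioning also on $\pi_*$ does not change $\zeta$, so we may take $\pi_*$ to be the identity. Apply Lemma~\ref{lem:cluster} to $U-v$, with $b<\gamma$ in place of $a<\alpha$. The clusters with $F=\emptyset$ are single pairs and contribute at most $n$ in total. So w.h.p.
\begin{equation}\label{eq:allcl}
\sum|D|\,n^{b|F|-|D|}\le2n,
\end{equation}
where the sum is over all present clusters that do not involve $v$.

Suppose that $\mathcal A$ holds with witness $W$. Let $m_0$ be the number of correctly matched neighbors of $v$ in $W$. Consider the components of wrongly matched vertices of $W$ that are adjacent to $v$. After their edges to $v$ are removed, they give distinct present clusters $(D_i,\mu|_{D_i},F_i)$. Let $m_i\ge1$ be the number of neighbors of $v$ in $D_i$. Adding up what $v$ and the sets $D_i$ receive gives
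\[
u\le bm_0+\sum_i\big(bm_i+b|F_i|-|D_i|\big).
\]
Under $\Q_v$, each common edge at $v$ requires one edge of $A$ and one of $B$. These edges are all distinct, because $\mu$ is injective, so each common edge costs a factor $r^2$.

Put $\theta=n^br^2=o(1/n)$. Take a union bound over the correctly matched neighbors, the clusters, and the neighbors inside each cluster. On the event~\eqref{eq:allcl} this gives
\begin{align*}
n^u\zeta&\le(1+\theta)^n\prod_{\text{clusters}}\Big(1+n^{b|F|-|D|}\big((1+\theta)^{|D|}-1\big)\Big)\\
&\le\exp(n\theta+2\theta\cdot2n)\le2,
\end{align*}
which proves the claim.

For every $\epsilon>0$ we now have
\[
\p(\mathcal A,\ \zeta\le2n^{-u},\ L_v\le n^{u-\epsilon})\le n^{u-\epsilon}\cdot2n^{-u}=o(1).
\]
So $\p(\sigma_b(v;H)\ge u,\ \log_nL_v\le u-\epsilon)=o(1)$. Moreover, $\p(L_v\le z)\le z$ implies $\E(\log L_v)^-\le1$, and $\sigma_b(v;H)\le\deg_Hv$ is bounded in $L^2$. Letting $u$ range over a fine finite grid proves the lemma.
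\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $\epsilon>0$, and put $\tau=t(1-\gamma/a)/2$ and $N=n^{2-t}$. Choose a regular $b<\gamma$ with $\bar\sigma(b)\ge\bar\sigma(\gamma)-\epsilon$, and then a sufficiently small $\delta\le\epsilon$. Let $X$ contain each vertex independently with probability $\delta$. Then $|X|\le2\delta n$ w.h.p.

\emph{Step 1: bounding the expected number of errors.} Let $\cL_i=\{j:(i,j)\in\cL\}$ be row $i$ of the list. Set $\cL'=\cL$ if $\sum_i(|\cL_i|-1)^+\le N$ and at most $N$ rows indexed by seeds contain a false pair. Otherwise set $\cL'=\emptyset$. Then $\cL'$ can be computed from $\cL$ and $\pi_*|_X$, and $\cL'=\cL$ whenever $\err(\cL)\le N$.

Suppose that $M$ rows of $\cL$ contain a false pair. Then $\err(\cL')\le N+M$, and the number of these rows indexed by seeds is $\Bin(M,\delta)$. We have
\[
M\,\p(\Bin(M,\delta)\le N)\le\E\frac{M(N+1)}{1+\Bin(M,\delta)}\le\frac{N+1}{\delta}.
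\]
Hence $\E\err(\cL')\le3N/\delta$.

\emph{Step 2: true pairs with a small likelihood ratio are rarely listed.} Condition on $X$, with $|X|\le2\delta n$. Let $I_c$ be the set of non-seeds of $V_c$ that are isolated in $H$. Given $H$ and distinct $v,w\in I_c$, exchanging $\pi_*(v)$ and $\pi_*(w)$ preserves the law of $(G_1,G_2,\pi_*)$. So the false pair $(v,\pi_*(w))$ is as likely to be in $\cL'$ as the true pair $(v,\pi_*(v))$. Summing over $v$ and $w$ gives
\[
(|I_c|-1)\,\E\big[|\hit(\cL')\cap I_c|\,\big|\,H\big]\le\E[\err(\cL')\mid H].
\]
Each vertex is isolated with probability bounded away from zero. By ($*$), $|I_c|=\Omega(n)$ with probability $1-e^{-\Omega(n)}$. Therefore
\begin{multline*}
\sum_{v\notin X}\p\big(v\in\hit(\cL'),\ L_v\le n^{t-\tau}\big)\\
\le n^{t-\tau}\sum_{v\notin X}\Q_v(v\in\hit(\cL'))\\
\le O(n^{t-\tau-1})\,\E\err(\cL')+o(1).
\end{multline*}
By Step 1, this bound averages over $X$ to $O(n^{1-\tau})+o(1)$.

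\emph{Step 3: small evidence implies a small likelihood ratio.} Condition on $X$ as before, and let $\xi_v=\log_nL_v-\sigma_b(v;H)$. For small $\delta$, the seeds contribute at most $\epsilon n$ to $\sum_v\E\sigma_b(v;H)$. Lemmas~\ref{lem:limit} and~\ref{lem:upper} then give $\sum_{v\notin X}\E\xi_v\le(3\epsilon+o(1))n$. By Lemma~\ref{lem:lower}, the same bound holds with $\xi_v^+$ in place of $\xi_v$. Thus
\[
\sum_{v\notin X}\p(\xi_v>\tau)\le(3\epsilon/\tau+o(1))n.
\]
If $\sigma_a(v;H)<t$, then $\sigma_b(v;H)<t-2\tau$ by~\eqref{eq:scale}. If also $\xi_v\le\tau$, then $L_v\le n^{t-\tau}$.

Combining the steps, the expected number of $v\in\hit(\cL')$ with $\sigma_a(v;H)<t$ is at most $(2\epsilon+3\epsilon/\tau+o(1))n$. Since $\tau$ does not depend on $\epsilon$, the theorem follows.
\end{proof}

\subsection{Graphs of bounded average degree}

\begin{proof}[Proof of Theorem~\ref{thm:ker}(i)]
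Theorem~\ref{thm:ach} applies with $\alpha=1$. So it suffices to find $a<1$ with $|\ker(H_*)\setminus S_{a,2}|\le\epsilon n$ w.h.p.

Take $a_0<1$ with $2(1/a_0-1)\le\epsilon/2$. Let $C=C_{a_0}(H_*)$, and let $\Gamma$ be the $2$-core of $H_*$. By Lemma~\ref{lem:load}(a), $C$ induces a graph of minimum degree at least two, so $C\subseteq\Gamma$. Let $e'$ be the number of edges between $C$ and $\Gamma\setminus C$. Lemma~\ref{lem:load}(b) with $T=\Gamma\setminus C$ gives
\[
e'+\sum_{u\in T}(\deg_\Gamma u-2)=2e(T;\Gamma)-2|T|\le\epsilon n/2.
\]
So all but $\epsilon n/2$ vertices of $\ker(H_*)$ lie in $C$ and have at least three neighbors there.

Let $a_1=(1+a_0)/2$, $R=\lceil a_0/(a_1-a_0)\rceil$ and $a=\max\{a_1,\frac{R+1}{R+2}\}$. W.h.p.\ all but $o(n)$ balls of radius $R$ are trees. Let $v\in C$ have three neighbors in $C$, and suppose that $\B_R(v)$ is a tree. By~\eqref{eq:hall}, we have $v\in S_{a,2}$ provided that
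\[
a\,e(T;C)\ge|T|+\one\{v\in T\}
\]
for every connected $T\subseteq C$. Lemma~\ref{lem:load}(a) gives $a\,e(T;C)\ge(a_1/a_0)|T|$, which is enough if $v\notin T$ or $|T|\ge R$. In the remaining case $T$ induces a tree. Then $e(T;C)\ge(2|T|+1)-(|T|-1)=|T|+2$, which is enough by the choice of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ker}(ii)]
Fix $\epsilon>0$. Constants below may depend on $\epsilon$.

\emph{Step 1: most vertices outside $\ker(H_*)$ are cut off by two edges.} Deleting the edges of the $2$-core from $H_*$ leaves a forest. Root each tree at its $2$-core vertex if it has one, and arbitrarily otherwise. Call a vertex outside the $2$-core \emph{heavy} if its subtree has at least $R_0$ vertices. At most $n/R_0$ heavy vertices have no heavy child, since their subtrees are disjoint. Hence at most $2n/R_0$ vertices either have two heavy children, or lie in the $2$-core and have one.

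For any other $v\notin\ker(H_*)$, let $T$ consist of $v$ and the subtrees of its non-heavy children. Then $T$ induces a tree, and at most two edges of $H_*$ leave it. So at most $|T|+1$ edges of $H_*$ meet $T$. Also $|T|\le1+R_0\deg v$.

Let $J$ be the set of edges of $G_2'$ that meet $T$, and let $T'$ be the set of their endpoints outside $T$. Extend each map $w:T\to[n]$ by the identity on $T'$, set $p_{ii}=0$, and define
\[
\Lambda=n^{-|T|}\sum_{w:T\to[n]}\ \prod_{f\in J}np_{w(f)}.
\]
Call $v$ \emph{good} if $|T|\le R$, the ball $\B_R(v)$ in $U$ has at most $R'$ vertices, and $\Lambda\ge\eta$.

The value of $\Lambda$ depends only on the shape of $(T,J)$ and on the labels of $T'$. Also $|J|\ge|T|+|T'|-1$, by connectivity. So for each shape, the expected number of copies in $G_2'$ with $\Lambda<\eta$ is at most $n^{|T'|}\cdot\eta n^{|T|-|J|}\le\eta n$. Choose $R_0,R,R'$ large in this order, and then $\eta$ small. The expected number of vertices outside $\ker(H_*)$ that are not good is then at most $\epsilon n$.

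\emph{Step 2: there is room to move $T$.} Call $w$ \emph{free} if it maps $T$ injectively to isolated vertices of $U$ outside $T\cup T'$. Fix any $(T,J)$ on at most $R'$ vertices with $\Lambda\ge\eta$. The left side of
\begin{equation}\label{eq:room}
\sum_{w\text{ free}}\ \prod_{f\in J}np_{w(f)}\ge c\,n^{|T|}
\end{equation}
has mean $\Omega(n^{|T|})$. It changes by $O(n^{|T|-1})$ when one edge of $U$ is flipped. There are polynomially many such $(T,J)$. By ($*$), for some $c>0$, w.h.p.~\eqref{eq:room} holds for all of them.

\emph{Step 3: switching.} Condition on the internal randomness of the estimator. Let $\mathcal A$ be the set of outcomes $z=(G_1,G_2',\pi_*)$ in which the event of Step~2 holds, $\err(\cL)=0$, and $\hit(\cL)$ contains at least $\epsilon n$ good vertices.

Take $z\in\mathcal A$, a good $v\in\hit(\cL)$ and a free $w$. Let $\iota$ be the involution that exchanges $u$ and $w(u)$ for each $u\in T$. The outcome
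\[
z'=(G_1,\ \iota(G_2'),\ \pi_*\circ\iota)
\]
has the same observed graphs as $z$, and hence the same list. In $z'$ the listed pair $(v,\pi_*(v))$ is false.

We compare the probabilities of $z$ and $z'$. Removing $f\in J$ from $G_2'$ multiplies the probability by $(1-s)/s$ if $f\in G_1$, and by $\Omega(n)$ otherwise. The pairs $w(f)$ are distinct and absent from $U$. Inserting one of them multiplies the probability by at least $s(1-s)p_{w(f)}$. Since $|J\cap G_1|\le|T|+1$,
\[
\p(z')\ge\Omega(n^{-|T|-1})\,\p(z)\prod_{f\in J}np_{w(f)}.
\]
Sum over $w$ using~\eqref{eq:room}, then over $v$, and then over $z$. This gives $\sum_{z,v,w}\p(z')=\Omega(\p(\mathcal A))$.

Each $z'$ arises from $O(1)$ triples $(z,v,w)$. Indeed, the list has at most $2R$ false pairs in $z'$, and one of them is $(v,\pi_*(v))$. The sets $T$ and $\pi_*(T)$ lie in the balls of radius $R$ around $v$ in $G_1$ and around $\pi_*(v)$ in $G_2$. Each of these balls has at most $R'$ vertices. So there are $O(1)$ choices for $\pi_*|_T$, and together with $z'$ this map determines $w$ and $z$.

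It follows that $\p(\mathcal A)=O(\p(\err(\cL)>0))$. Averaged over the internal randomness, the right side is $o(1)$. Hence $\E|\hit(\cL)\setminus\ker(H_*)|\le(2\epsilon+o(1))n$.
\end{proof}

\section{Conclusion and discussion}\label{sec:disc}

In block models of polynomial density, forbidding errors does not move the threshold for partial recovery. It changes the requirement on a vertex from evidence one to evidence two.

Three questions remain. First, at the exceptional exponents of Corollary~\ref{cor:frac} we have only the bounds given by Theorems~\ref{thm:ach} and~\ref{thm:conv}, and we expect the answer to depend on the factor $n^{o(1)}$ in the density. Second, for $\alpha<1$ our converse covers finitely many communities. With continuous latent variables, each graph may by itself locate a vertex to polynomial precision, which should lower the unit cost of a vertex. Third, the evidence estimator searches over all matchings. Its certificates can be checked efficiently, but we do not know when they can be found efficiently.

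\appendices

\section{Proof of Lemma~\ref{lem:cluster}}\label{app:cluster}

A direct first moment bound fails, because $F$ and $\mu(F)$ can overlap. We show that a cluster whose first moment is too large contains a subpattern whose first moment is very small.

Fix $a_1\in(a,\alpha)$, and put $b=(1+a_1)/2\in(1/2,1)$ and $\beta=(a_1-a)/2$. For large $n$, every edge of $U$ has probability at most $n^{-b}$.

\emph{Orbits.} In a pattern $S=(D,\mu,F)$, the arcs $i\to\mu(i)$ with $i\in D$ form disjoint directed paths and cycles. These are the \emph{vertex orbits}. In the same way, the arcs $f\to\mu(f)$ with $f\in F$ form the \emph{edge orbits}. An orbit with $l$ arcs has $N=l+1$ nodes if it is a path, and $N=l$ nodes if it is a cycle. Over all edge orbits, $\sum l=|F|$ and $\sum N=|F\cup\mu(F)|$.

The members of $F$ in one edge orbit are all inner or all outer. Their endpoints in $D$ lie in at most two vertex orbits, which we say the edge orbit \emph{meets}. There are three cases.
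\begin{enumerate}
\item An edge path with $l$ arcs meets only vertex cycles and vertex paths with at least $l$ arcs.
\item Suppose that an edge cycle has length $l$ and that $\mu^l$ fixes the endpoints of its edges. Then it meets only vertex cycles whose length divides $l$. In particular $l\ge2$.
\item Otherwise $\mu^l$ exchanges the two endpoints. The orbit then consists of the antipodal pairs of one vertex cycle, and we call it \emph{special}. Given $\mu$, at most $|D|$ special orbits are possible.
\end{enumerate}

\emph{Counting.} Fix $d\in[n]$ and put $x=\log_nd\in[0,1]$. Put $y=x$ for inner edge orbits and $y=1$ for outer ones. Give an edge orbit the cost $g=bN$ if it is special, and $g=bN-y$ otherwise. All costs are positive. Define
\[
\psi_d(S)=\sum_{\text{vertex orbits}}(N-x)-\sum_{\text{edge orbits}}g .
\]
We claim that
\begin{equation}\label{eq:count}
\sum_{S:\,|D|\le d}\p(S\text{ present})\,n^{-\psi_d(S)}\,2^{-|D|-|F|}\le e^{5d}.
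\end{equation}
Each summand is at most a product of one factor per orbit. A vertex orbit contributes $2^{-l}dn^{-N}$. An edge orbit contributes $2^{-l}$ if it is special, $2^{-l}/d$ if it is inner and not special, and $2^{-l}/n$ if it is outer.

A sum of such products over sets of orbits is at most the exponential of the sum of the factors of all possible orbits. Given $\mu$, an edge orbit is determined by a first edge and by $l$. There are at most $d^2$ inner first edges and at most $dn$ outer ones. So the sum over $F$ is at most $e^{3d}$. For each $l$ there are at most $n^N$ vertex orbits of each of the two kinds, so the sum over $\mu$ is at most $e^{2d}$. This proves~\eqref{eq:count}.

\emph{A weighted inequality.} Let $S$ be a cluster with $|D|=d$ and $|F|=j$. Give each vertex orbit the weight
\[
\omega=\frac{(2-x)\,l}{N-x}.
\]
On paths, $\omega$ is nondecreasing in $l$ and lies in $[1,2-x]$. On cycles, it is nonincreasing in $l$ and lies in $[2-x,2]$. Give each edge orbit the smallest weight of a vertex orbit that it meets. We claim that every edge orbit satisfies
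\begin{equation}\label{eq:edge}
\omega g\ge(2b-y)\,l .
\end{equation}
For a special orbit, $\omega g\ge(2-x)bl\ge(2b-x)l$. In cases 1 and 2, the monotonicity just noted gives $\omega\ge(2-x)l/(N-x)$, where $l$ and $N$ now belong to the edge orbit. Since $N\ge2$, the function $z\mapsto(2-z)/(N-z)$ is nonincreasing for $z<2$. As $x\le y/b<2$, we get $\omega\ge(2b-y)l/(bN-y)$, which is~\eqref{eq:edge}.

For $u\in[0,2]$, let $S_u$ consist of the vertex and edge orbits of weight at least $u$. This is a pattern, because an edge orbit is kept only together with the vertex orbits that it meets. Its orbits have the same types as in $S$, and $S_u=S$ for $u\le1$. Let $j_{\rm in}$ be the number of inner edges of $S$. By~\eqref{eq:edge},
\begin{align}
&\psi_d(S)+\int_1^2\psi_d(S_u)\,du=\sum\omega(N-x)-\sum\omega g\notag\\
&\quad\le(2-x)d-(2b-x)j_{\rm in}-(2b-1)(j-j_{\rm in})\notag\\
&\quad=d-a_1j+(1-x)(d-j_{\rm in})\notag\\
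&\quad\le1+d-a_1j.\label{eq:layer}
\end{align}
The last step uses connectivity, which gives $j_{\rm in}\ge d-1$.

\emph{Conclusion.} Let $(d,j)$ range over $j\ge1$ and $1\le d\le\min\{j+1,n\}$. Let $\mathcal G$ be the event that, for every such $(d,j)$, no present pattern with $|D|\le d$ and $|F|\le j$ has $\psi_d\le-\beta j$. By~\eqref{eq:count},
\[
\p(\mathcal G^c)\le\sum_{d,j}n^{-\beta j}2^{d+j}e^{5d}=O(n^{-\beta}).
\]
On $\mathcal G$, the integral in~\eqref{eq:layer} is at least $-\beta j$ for every present cluster $S$ with $j\ge1$. Since $a_1=a+2\beta$, it follows that
\[
n^{aj-d}\le n^{1-\beta j}\,n^{-\psi_d(S)}.
\]
By~\eqref{eq:count} again, the sum in the lemma, multiplied by $\one_{\mathcal G}$, has mean at most
\[
\sum_{d,j}d\,n^{1-\beta j}2^{d+j}e^{5d}=O(n^{1-\beta}).
\]
Markov's inequality proves the lemma with $\eta=\beta/2$. \qed

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

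Fix $a^-<a_1<a<a_2<a^+$ in $(0,1)$. For a vertex set $K$ of a finite graph $H$, let $f_{R,K}(v)$ be the $a$-evidence of $v$ in the graph induced on $\B_R(v)$, where the seeds are the vertices of $K$ at distance exactly $R$.

\emph{Step 1: evidence is local once the cores are known.} We claim that the following holds for all $R$ above a constant that depends only on the five parameters. If $C_{a_1}\subseteq K\subseteq C_{a_2}$ on the sphere of radius $R$ around $v$, then
\begin{equation}\label{eq:sand}
\sigma_{a^-}(v;H)\le f_{R,K}(v)\le\sigma_{a^+}(v;H).
\end{equation}
By Lemma~\ref{lem:load}(c), an $a^-$-witness meets the sphere only in $C_{a_1}$, and hence only in seeds. Restricting it to the ball gives the first inequality.

For the second, take an optimal witness $W$ in the ball, with allocation $\theta$. Its seeds lie in $C_{a_2}$. So $W\setminus C_{a_2}$ lies within distance $R_1=\lceil a_2/(a_2-a)\rceil$ of $v$. Let $\theta_2$ be the allocation of Lemma~\ref{lem:load}(a) on $C_{a_2}$, extended by zero. Let $\theta_1$ equal $\theta$ on the edges inside $W$, and $\theta_2$ on all other edges.

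Both are $a_2$-allocations on $W'=W\cup C_{a_2}$. Under $\theta_1$, the vertex $v$ receives at least $f_{R,K}(v)$, and every other vertex of $W'$ off the sphere receives at least $1$.

On an edge whose nearer endpoint is at distance $j$ from $v$, use $w_j\theta_1+(1-w_j)\theta_2$. Here $w_j=1$ for $j\le R_1$, $w_j=0$ for $j\ge R-1$, and $w_j$ is linear in between. Vertices within distance $R_1$ are paid as under $\theta_1$. Vertices at distance at least $R$ lie in $C_{a_2}$ and are paid as under $\theta_2$. A vertex of $W'$ at an intermediate distance $j$ receives at least $1$ under each allocation, so it now receives at least
\[
w_j+1-w_{j-1}\ge1-\frac1{R-1-R_1}.
\]
For large $R$, multiplying by $a^+/a_2$ gives an $a^+$-witness. This proves~\eqref{eq:sand}.

\emph{Step 2: the cores are almost local.} As in~\cite{DCS}, the iteration~\eqref{eq:fw} is the Frank--Wolfe method for minimizing $\|\cdot\|^2$ over the polytope of load vectors. This polytope has squared diameter at most $\sum_v\deg(v)^2$. For $k\ge1$, optimality of $\ell$ and the standard rate~\cite[Theorem~1]{Jag} give
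\[
\|\ell_k-\ell\|^2\le\|\ell_k\|^2-\|\ell\|^2\le\frac4{k+2}\sum_v\deg(v)^2 .
\]
In particular, the empirical load distribution of a tame sequence converges to a limit that depends only on $\cT$, as first shown in~\cite{AS}.

Let $K=\{a\ell_k\ge1\}$ and $f_{R,k}=f_{R,K}$. This is a function of a ball of bounded radius. On a tree it is given by~\eqref{eq:rec}: a non-seed that collects $y$ from its children can leave $[a-1+y]_0^a$ to its parent, and a seed can leave $a$.

For a tame sequence, the set $Y=(C_{a_1}\setminus K)\cup(K\setminus C_{a_2})$ has expected density $O(1/k)$. At most $(|Y|\sum_u|\B_R(u)|^2)^{1/2}$ vertices lie within distance $R$ of $Y$. So~\eqref{eq:sand} fails at a uniform vertex with probability $O_R(k^{-1/2})$. All three terms of~\eqref{eq:sand} are at most the degree. By Cauchy--Schwarz, uniformly in $n$,
\begin{equation}\label{eq:l1}
\E(\sigma_{a^-}-f_{R,k})^++\E(f_{R,k}-\sigma_{a^+})^+=O_R(k^{-1/4}).
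\end{equation}

\emph{Step 3: passing to the limit.} The mean of $f_{R,k}$ converges to its mean on $\cT$. So by~\eqref{eq:l1}, any two tame sequences with limit $\cT$ satisfy
\begin{equation}\label{eq:two}
\limsup\E\sigma_{a^-}(o;H_n)\le\liminf\E\sigma_{a^+}(o;H_n')
\end{equation}
for all $a^-<a^+$. Define $\bar\sigma(a)=\limsup\E\sigma_a(o;H_n)$ using one fixed such sequence.

Let $a$ be a continuity point of $\bar\sigma$. By~\eqref{eq:two}, every such sequence has $\E\sigma_a\to\bar\sigma(a)$, and
\begin{equation}\label{eq:cont}
\limsup_n\E(\sigma_{a^+}-\sigma_{a^-})\to0\quad\text{as }a^\pm\to a.
\end{equation}
Together with~\eqref{eq:l1}, this gives
\[
\lim_R\limsup_k\limsup_n\E|\sigma_a-f_{R,k}|=0.
\]
The empirical law of $f_{R,k}$ converges in probability to its law on $\cT$. These laws on $\cT$ are therefore Cauchy in $W_1$ as $k\to\infty$ and then $R\to\infty$. Their limit $\nu_a$ has the stated properties. \qed

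\section{Proofs of corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:frac}]
Let $\alpha$ be regular with $\nu_\alpha(\{t\})=0$, and let $\epsilon>0$. By~\eqref{eq:cont}, $\nu_a\to\nu_\alpha$ as $a\to\alpha$ through regular values. So for regular $a$ close to $\alpha$, Lemma~\ref{lem:limit} shows that $|S_{a,t}|/n$ is within $\epsilon$ of $\nu_\alpha([t,\infty))$ w.h.p. Apply Theorem~\ref{thm:ach} with $a<\alpha$ and Theorem~\ref{thm:conv} with $a>\alpha$.

For regular $a<a'$, inequality~\eqref{eq:scale} gives $\nu_a([t,\infty))\le\nu_{a'}((t,\infty))$. So the open intervals with endpoints $\nu_a((t,\infty))$ and $\nu_a([t,\infty))$ are disjoint for distinct regular $a$. Only countably many of them can be nonempty.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
Suppose that $\alpha\varrho>1$, and take a regular $a<\alpha$ with $a\varrho>1$. For each $v$, the set $C_a(H_*-v)$ has $\Omega(n)$ vertices w.h.p., and it is independent of the edges at $v$. Its vertices are not isolated, so they belong to communities with a nonzero row of $\kappa$.

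Hence a uniform vertex $v$ has at least $3/a$ neighbors in this set with probability bounded away from zero. By Lemma~\ref{lem:load}(a), such a vertex has $\sigma_a(v;H_*)\ge3$. Thus $\nu_a((2,\infty))>0$, and Theorem~\ref{thm:ach} gives $\phi(2)>0$.

Suppose instead that $\alpha\varrho<1$, and take $\alpha<a<a'<1$ with $a'\varrho<1$. Then $|C_{a'}(H_*)|=o(n)$ w.h.p. Fix $R>1+a'/(a'-a)$. W.h.p., for all but $o(n)$ vertices $v$, the ball $\B_R(v)$ is a tree disjoint from $C_{a'}$.

For such $v$, Lemma~\ref{lem:load}(c) shows that the component of $v$ in an optimal $a$-witness is a tree. If it has $d$ vertices, then $\sigma_a(v;H_*)+d-1\le a(d-1)$, so the evidence is zero. Hence $|S_{a,t}|=o(n)$ w.h.p., and Theorem~\ref{thm:conv} gives $\phi(t)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
Consider the vertices whose ball of radius $R_0$ in $H_*$ is a tree. Those in $\ker(H_*)$ have at least three branches that reach depth $R_0$. By Step~1 of the proof of Theorem~\ref{thm:ker}(ii), at most $2n/R_0$ of the others do. So $|\ker(H_*)|/n$ converges in probability to the probability that the root of the local limit has at least three infinite branches. By Theorem~\ref{thm:ker}, this probability is $\phi(2)$.

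In each of the three models the local limit is a multitype Poisson branching process~\cite{vdH}. Given the type of the root, the number of infinite branches is Poisson. Its mean is $x_c$, $xW$ or $x$ respectively, since the survival probabilities form the largest solution of the usual fixed point equation.
\end{proof}

\end{document}
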